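# Switchback Experiments with an Unknown Carryover Order: Adaptive Designs Attain the Known-Order Rate for Stable Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of a switchback experiment depends on the order $m$ of the carryover effect, which is rarely known. We study the design-based model in which the potential outcomes over $T$ periods are fixed and bounded by a known $B$, and only an upper bound $M$ on $m$ is available. For $T\ge CM\log^9(T/\alpha)$, we construct an outcome-adaptive design that estimates the average total effect, with probability $1-\alpha$, to within order
$$\big(B\sqrt{m+1}+s\sqrt M\big)\sqrt{\log(1/\alpha)/T}.$$
Here $s$ is the range of the period-level total effects. When $s\le B\sqrt{(m+1)/M}$, and in particular when the total effect is constant, this is the minimax rate for *known* $m$, with no logarithmic loss. The term in $s$ is unavoidable for procedures that remain rate-optimal at $m=M$. Adaptivity is necessary: for some $m$, every design that ignores the outcomes loses a factor of order $\log M$ in the horizon, even if the effect is constant and $m$ is revealed afterwards. If also $T\ge CM^2\log^8(T/\alpha)$, our design yields an exact randomization test that attains the known-order detection rate with no restriction on $s$. The constants are universal but large.

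## 1. Introduction

A switchback experiment exposes one unit, such as a city on a ride-hailing platform, to treatment and control in turn. Its central design choice is how long to hold each assignment. Short runs let the previous treatment contaminate the measurements. Long runs leave few comparisons, each exposed to drift in the baseline.

Bojinov, Simchi-Levi, and Zhao (2023) resolve this trade-off among regular designs when the carryover order $m$ is known. They allow arbitrary bounded potential outcomes and obtain an error of order $B\sqrt{(m+1)/T}$. A firm that knows only that $m\le M$ can run their design for $M$, but then its worst-case error is of order $B\sqrt{M/T}$ however short the carryover really is. Alternatively, it can search for $m$ with additional experiments, which those authors note is expensive. They also set adaptive designs aside, expecting such designs to need some time-homogeneity of the outcomes.

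Later work improves the design for a given carryover horizon (Hu 2026; Guo and Liang 2026) or tunes it to a mixing time (Hu and Wager 2022; Jia, Kallus, and Yu 2023). Xiong, Chin, and Taylor (2024) choose designs from historical data, and Zeng et al. (2026) rerandomize sequentially. Liu and Zhong (2026) give exact tests of a proposed carryover horizon. They point out that their results do not justify selecting the horizon and testing the effect on the same outcomes.

There are related results for networks. Kandiros, Harshaw, and Sävje (2026) develop minimax theory for a known interference graph. Belloni, Fang, and Volfovsky (2022) select an unknown interference radius at the analysis stage. Gao et al. (2026) show that an exposure mapping cannot be validated from experimental data alone, which suggests that identifying $m$ is the wrong goal.

We ask instead whether a single experiment can estimate the effect as accurately as if $m$ were known. Experience from nonparametric statistics suggests that it cannot, since adaptation there costs a logarithm in estimation (Lepski 1990; Brown and Low 1996) and an iterated logarithm in testing (Spokoiny 1996). Here the difficulty looks greater, because each candidate order calls for a different design and the candidates compete for the same periods.

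**Main Contributions.** First, we give an adaptive design that attains the known-order rate at any prescribed confidence level, simultaneously for all $m\le M$, provided the total effect is stable over time (Theorem 1). The bound $M$ may be as large as $T$ divided by a power of $\log T$. The baseline and the transient response to a switch may change arbitrarily over time.

Second, when $M$ is at most $\sqrt T$ divided by a power of $\log T$, the same design gives an exact test with the known-order detection rate. This result needs no stability at all (Theorem 2).

Third, we show that no non-adaptive design can do either of these things. Every such design loses a factor of order $\log M$ in the horizon (Theorem 3). The worst-case gain from adaptivity is therefore unbounded, although the baseline has no stationary structure to learn.

The design rests on the fact that a bounded sequence cannot be noisy at every time scale at once. If we examine each run length with a frequency proportional to the noise at that length, then every candidate gets the precision it needs within the budget of one experiment.

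Several ingredients have precedents. The orthogonality across scales underlies selective prediction (Drucker 2013; Qiao and Valiant 2019). Comparing adjacent scales is Lepski's idea. Our allocation rule uses exponential weights with importance sampling (Auer et al. 2002) in the manner of Blackwell (1956), and online learning has been used for design-based allocation by Dai, Gradu, and Harshaw (2023). Sampling suspicious coordinates more often to avoid a multiplicity penalty recalls Haupt, Castro, and Nowak (2011). The multiscale noise in Theorem 3 is in the spirit of Dekel et al. (2014).

**Roadmap.** Section 2 sets up the model, and Section 3 constructs the design. Section 4 gives the guarantees for estimation and testing, and Section 5 gives the lower bounds. Section 6 discusses implications and limitations. All proofs are in the E-Companion.

## 2. Notations, Assumptions, and Adaptive Switchback Experiments

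### 2.1. Potential Outcomes

For each period $t\in[T]=\{1,\dots,T\}$ and each assignment path $w\in\{0,1\}^T$ there is a fixed potential outcome $Y_t(w)$. We call the collection of these outcomes a *table*. A table has *order at most $p$* if each $Y_t(w)$ depends only on $w_{t-p},\dots,w_t$, where indices below 1 are ignored. This includes non-anticipation. The *carryover order* $m$ is the smallest such $p$.

**Assumption 1 (Bounded Order).** The table has order at most $M$, for a known $M$ with $2\le M<T$.

**Assumption 2 (Bounded Outcomes).** For a known $B$, we have $|Y_t(w)|\le B$ for all $t$ and $w$.

Both assumptions are in force throughout.

### 2.2. Causal Effects

Let $\mathbf 1$ and $\mathbf 0$ be the two constant paths. Define
$$\tau_t=Y_t(\mathbf 1)-Y_t(\mathbf 0),\qquad \tau=\frac1T\sum_{t=1}^T\tau_t,\qquad s=\max_t\tau_t-\min_t\tau_t .$$
Our estimand is $\tau$. Bojinov et al. (2023) omit the first $m$ periods from this average, which changes it by at most $sm/T$.

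To describe carryover that is long but weak, let
$$\gamma(p)=\max\big\{|Y_t(w)-Y_t(a\mathbf 1)|:\ t\in[T],\ a\in\{0,1\},\ w_{t-p}=\dots=w_t=a\big\}.$$
This function is non-increasing, and $\gamma(m)=0$. The experimenter knows none of $m$, $\gamma$, or $s$.

**Example 1.** Let $Y_t(w)=a_t+g_t(w_{t-m},\dots,w_t)$, where $g_t(0,\dots,0)=0$ and $g_t(1,\dots,1)=\tau$. Then $s=0$, whatever the baseline $a_t$ and the responses $g_t$ to mixed histories. The linear carryover model simulated by Bojinov et al. (2023) has this form.

### 2.3. Designs

A *design* chooses each assignment $W_t$ from the earlier assignments, the earlier observed outcomes, and an independent random seed. It is *non-adaptive* if it does not use the outcomes. All probabilities refer to the seed.

Fix $\alpha\in(0,1/8]$, and write
$$r=\log(20/\alpha),\qquad \Lambda=r+\log T.$$
The letters $C$ and $c$ denote positive universal constants whose values may change. In Sections 3 and 4 we assume, for a sufficiently large universal constant $C_0$, that
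$$T\ge C_0M\Lambda^9. \tag{1}$$

## 3. Design of Audited Switchback Experiments

The design runs a switchback at the shortest run length that the data have not yet refuted. Alongside it, the design *audits* longer run lengths by comparing adjacent ones. In this section we divide all outcomes by $B$, so that $B=1$.

### 3.1. Slots and Epochs

Set
$$J=\lceil\log_2M\rceil,\qquad L=4\cdot2^J,\qquad n=\lfloor T/(12L)\rfloor,\qquad \delta_k=\sqrt{2^k/L}\quad(0\le k\le J).$$
Divide the first $12Ln$ periods into *slots* of length $L$. Four consecutive slots form a *group*, and three consecutive groups form an *epoch*.

Before the experiment starts, select one slot from each group as follows. Draw independent fair bits $o_0,\dots,o_{3n}$, and for each group an independent fair *side*, left or right.

- If the side of group $g$ is left, select its first slot when $o_{g-1}=0$ and its second otherwise.
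- If the side is right, select its fourth slot when $o_g=1$ and its third otherwise.

Each slot is selected with probability $1/4$, and no two selected slots are adjacent. The slot before a selected slot serves as its *buffer*.

### 3.2. Measurements at One Scale

**Definition 1.** A *measurement at scale $k$* of a selected slot proceeds as follows.

1. Split the slot into cells of length $4\cdot2^k$, and split each cell into quarters.
2. Draw one $\phi$ uniformly from $\{1,2\}$. Quarters $\phi$ and $\phi+2$ of every cell are *measured*.
3. In each cell, an independent fair coin assigns one measured quarter to treatment and the other to control. The $2^k$ periods before a measured quarter receive the same assignment as that quarter.
4. The result $Z$ is the mean outcome over the treated measured periods minus the mean outcome over the control measured periods.

Every period that no measurement assigns receives control. Since $L\ge M$, the buffer ensures that $Z$ depends only on the slot, the scale, and the measurement's own coins.

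**Lemma 1 (A Common Noise Budget).** *Fix a slot, and let $x$ be the average of $\tau_t$ over it. Its measurement at scale $k$ can be written as $Z=\Theta_k+N_k+E_k$, where:*

1. *$\Theta_k$ is an average of some of the $\tau_t$, and $\mathbb E\Theta_k=x$;*
2. *$|E_k|\le2\gamma(2^k)$;*
3. *$\mathbb EN_k=0$ and $\Pr(|N_k|>12\sqrt\Lambda\,\delta_k)\le2e^{-4\Lambda}$;*
4. *$\sum_{k=0}^J\mathbb EN_k^2/\delta_k^2\le32$.*

Any single term of the last sum can be of order one, but the whole sum is also of order one. If a scale has normalized variance $v_k$ and is sampled with probability $q_k$, importance weighting raises that variance to $v_k/q_k$. Choosing $q_k\propto v_k$ would therefore keep all the variances bounded at once.

Three obstacles remain. The $v_k$ are unknown and vary over time. Scales shorter than $m$ carry contamination that need not respect the budget. Finally, a union bound over the $J$ scales would cost a factor $\log J$.

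### 3.3. The Design

Let $R=30\sqrt\Lambda$, $D=64J^3R^2$, $A=10^5$, $K=10^7$, and $h(u)=(1-u^2)^{-2}$.

**Algorithm 1 (Audited Switchback).** Start with the *working scale* $\kappa=0$, and with $U_k=V_k=S_k=0$ for $k\in[J]$. In each epoch $i=1,\dots,n$, do the following.

1. **Allocate.** For $k\in[J]$, set
$$\lambda_k=\frac{\exp(S_k/D^2)}{\sum_l\exp(S_l/D^2)},\qquad F_k=\sum_{l\le k}\lambda_l,\qquad \theta_k=\min\{F_k^{-1/4},J\},$$
$$q_k=\frac1{2J}+\frac{\lambda_kF_k^{-3/4}}{2\sum_l\lambda_lF_l^{-3/4}}.$$
Call $k$ *live* if $k>\kappa$. Set $h_k=h(U_k)$ if $k$ is live, and $h_k=0$ otherwise.

2. **Measure.** Draw $k_i$ from $q$. Independently, match the epoch's three selected slots uniformly at random to three measurements: $P_i$ at scale $\kappa$, $Z^+$ at scale $k_i$, and $Z^-$ at scale $k_i-1$.

3. **Score.** Set $X=(Z^+-Z^-)/\delta_{k_i}$ and $\tilde X=X\,\mathbb 1\{|X|\le R\}$. Set $a_k=\mathbb 1\{k=k_i\}\,h_k\tilde X^2/q_k$. For every $k$, update
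$$S_k\leftarrow S_k+\frac{a_k}{q_k}-8\theta_k\sum_{l\ge k}a_l+\theta_k^2 .$$

4. **Audit.** If $k=k_i$ is live, update
$$U_k\leftarrow U_k+\frac{\tilde X}{q_kA\sqrt{rn}},\qquad V_k\leftarrow V_k+\frac{a_k}{q_k}.$$
If then $|X|>R$, or $h(U_k)\ge4J$, or $V_k>Kn$, this live scale raises an *alarm* and we set $\kappa\leftarrow k$.

At the end, discard the $\lceil70\Lambda^3\rceil$ largest and the $\lceil70\Lambda^3\rceil$ smallest of $P_1,\dots,P_n$. Return the average $\hat\tau$ of the rest, together with the final working scale $\hat\kappa$.

The choices for an epoch are made as soon as the last selected slot of the previous epoch ends. This is before any of the new buffers begin, so the algorithm is a design in the sense of Section 2.3.

The statistic $U_k$ accumulates the disagreement between scales $k$ and $k-1$. As $|U_k|$ approaches one, the factor $h(U_k)$ makes that scale demand more audits, so a chance fluctuation is re-examined before it causes an alarm. This removes the union bound. The partial sums $F_k$ give longer scales priority, so that contaminated short scales cannot starve them.

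The analysis has two parts. The first shows that the working scale does not overshoot.

**Proposition 1 (No Overshoot).** *Suppose that $j\in\{0,\dots,J\}$ satisfies $s\le\delta_j$ and $\gamma(2^j)\le\delta_j\sqrt{r/n}$. Then $\Pr(\hat\kappa>j)\le4e^{-r}$.*

The second shows that undershooting is harmless. Carryover that passes the audits is too small to matter.

**Proposition 2 (Accuracy).** *There is a universal constant $C_1$ such that, for every $j\in\{0,\dots,J\}$,*
$$\Pr\left(\hat\kappa\le j\ \text{ and }\ |\hat\tau-\tau|>C_1\Big[\sqrt{2^jr/T}+\gamma(2^j)+sM\Lambda^4/T\Big]\right)\le13e^{-r}.$$

## 4. Estimation and Testing

We now return to the original units.

### 4.1. Estimation

**Theorem 1 (Oracle Inequality).** *Under Assumptions 1–2 and condition (1), with probability at least $1-\alpha$,*
$$|\hat\tau-\tau|\le C\min_{0\le p\le M}\left\{\gamma(p)+B\sqrt{\frac{(p+1)r}{T}}\right\}+Cs\sqrt{\frac{Mr}{T}} .$$
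*In particular, if $s\le B\sqrt{(m+1)/M}$, then with the same probability*
$$|\hat\tau-\tau|\le CB\sqrt{(m+1)\log(1/\alpha)/T}.$$

In Example 1 the bound does not involve $M$ at all. Within the range allowed by (1), a generous upper bound on the carryover is free. Since $s\le4B$, the bound is also never larger than order $B\sqrt{Mr/T}$, the rate of a design built for $M$.

The minimum over $p$ shows that the design ignores a long tail of negligible carryover. It does not identify $m$, and it does not need to.

### 4.2. Exact Inference

The sharp null hypothesis states that no $Y_t(w)$ depends on $w$. Define the statistic $\Xi=|\hat\tau|$ if $\hat\kappa=0$, and $\Xi=\infty$ otherwise.

Let $\Xi^*$ be the statistic obtained by rerunning the whole design with a fresh seed, holding the observed outcome sequence fixed. The randomization $p$-value is the probability, over the fresh seed, that $\Xi^*\ge\Xi$. Reject when it is at most $\alpha$.

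**Theorem 2 (Power of the Exact Test).** *This test has level $\alpha$. Under Assumptions 1–2, condition (1), and $T\ge M^2\Lambda^8$, it rejects with probability at least $1-\alpha$ for every table with*
$$|\tau|\ge CB\sqrt{(m+1)\log(1/\alpha)/T}.$$

Theorem 2 places no restriction on how the effects vary over time.

## 5. Lower Bounds

We first show that non-adaptive designs cannot match Theorems 1 and 2. Let $J_0=\lfloor\log_2(M+1)\rfloor$.

**Theorem 3 (Adaptivity Is Necessary).** *For every non-adaptive design there is an $m\le M$ with the following property. Let*
$$\Delta=B\min\left\{\frac12,\ \frac1{80}\sqrt{\frac{(m+1)J_0}{T}}\right\}.$$
*No test of the sharp null has level $1/4$ and power $3/4$ against all tables of order at most $m$ with $\tau_t\equiv\Delta$. No estimator has error below $\Delta/2$ with probability $3/4$ on all tables of order at most $m$ with $s=0$. This holds even if the test and the estimator depend on $m$.*

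The factor $J_0$ is of the right order when $s=0$ and $m$ is revealed afterwards. Under (1), one can spread the measurements evenly over the $J+1$ scales, average those at the smallest scale $k$ with $2^k\ge m$, and apply Lemma 1 and Chebyshev's inequality.

The next two results cover all designs, adaptive or not. The first confirms that the rate in Theorems 1 and 2 is the minimax rate for a known order.

**Proposition 3 (Known Order).** *Fix $m\le M$, and let*
$$\Delta=B\min\left\{\frac14,\ \sqrt{\frac{(m+1)\log(1/(4\alpha))}{40T}}\right\}.$$
*Under any design, no test of the sharp null has level $\alpha$ and power $1-\alpha$ against all tables of order at most $m$ with $\tau_t\equiv\Delta$. No estimator has error below $\Delta/2$ with probability $1-\alpha$ on all tables of order at most $m$ with $s=0$.*

The second explains the last term in Theorem 1.

**Proposition 4 (Unstable Effects).** *Fix $0<s_0\le B/2$ and $0<\varepsilon_M\le B/100$, and consider tables with $s\le s_0$. Suppose that a design and an estimator have, with probability at least $0.9$, error at most $\varepsilon_M$ on every such table and error at most $\varepsilon_0$ on every such table of order zero. Then $\varepsilon_0\varepsilon_M\ge c\,s_0BM/T$.*

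Thus a procedure with $\varepsilon_M$ of order $B\sqrt{M/T}$ must have $\varepsilon_0$ at least of order $s_0\sqrt{M/T}$.

## 6. Practical Implications, Limitations, and Concluding Remarks

Our results suggest that a firm need not settle the carryover order before it experiments. It can start with short runs, audit longer ones, and lengthen the runs when an audit fails. Audits should concentrate on the time scales at which outcomes are noisy, and on those at which a disagreement is emerging. For estimation, what limits this strategy is variation in the effect itself. Variation in the baseline costs nothing in rate.

There are four limitations. First, the constants and the power of $\Lambda$ in (1) were chosen to keep the proofs short. The results concern rates, and Algorithm 1 would need tuning before use. Second, the design takes $\alpha$ as an input. We claim no log-free bound on the mean squared error, the criterion for which Lepski's logarithm arises. Third, Theorem 1 does not give a confidence interval whose width adapts to $m$. Fourth, we have not determined the detection rate for unstable effects when $M$ exceeds the range of Theorem 2.

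## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire R (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

Belloni A, Fang F, Volfovsky A (2022) Neighborhood adaptive estimators for causal inference under network interference. arXiv:2212.03683.

Bickel P (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9.

Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Bojinov I, Simchi-Levi D, Zhao J (2023) Design and analysis of switchback experiments. *Management Sci.* 69. arXiv:2009.00148.

Brown L, Low M (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Dai J, Gradu P, Harshaw C (2023) Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.

Dekel O, Ding J, Koren T, Peres Y (2014) Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

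Drucker A (2013) High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5.

Freedman D (1975) On tail probabilities for martingales. *Ann. Probab.* 3.

Gao C, Harshaw C, Sävje F, Wang Y (2026) On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Guo W, Liang T (2026) Experimental design when N equals one. arXiv:2606.28200.

Haupt J, Castro R, Nowak R (2011) Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57.

Hu Y (2026) Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hu Y, Wager S (2022) Switchback experiments under geometric mixing. arXiv:2209.00197.

Jia S, Kallus N, Yu CL (2023) Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.

Kandiros V, Harshaw C, Sävje F (2026) A design-based minimax theory for network experiments. arXiv:2608.04909.

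Lepski O (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Liu J, Zhong L (2026) Randomization tests in switchback experiments. arXiv:2602.23257.

Qiao M, Valiant G (2019) A theory of selective prediction. *COLT*.

Spokoiny V (1996) Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.

Tsybakov A (2009) *Introduction to Nonparametric Estimation*. Springer.

Xiong R, Chin A, Taylor S (2024) Data-driven switchback experiments: Theoretical tradeoffs and empirical Bayes designs. arXiv:2406.06768.

Zeng Z, Adjaho C, Bucarey A, Qin C, Zhang R, Hoban P, Johari R, Wager S (2026) Sequentially rerandomized switchback experiments. arXiv:2604.02489.

---

# E-Companion

Throughout, $B=1$. A *dyadic interval* is a set $Q=\{a2^l+1,\dots,(a+1)2^l\}$ with integers $a\ge0$ and $l\ge1$. Let $\chi_Q$ equal $1$ on the left half of $Q$, $-1$ on its right half, and $0$ elsewhere. For a sequence $u$, put $d_Q(u)=|Q|^{-1}\sum_tu_t\chi_Q(t)$. The functions $\chi_Q$ are orthogonal, so Bessel's inequality gives
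$$\sum_Q|Q|\,d_Q(u)^2\le\sum_tu_t^2. \tag{2}$$

## EC.1. Theorems Used

**Lemma EC.1.** *Let $\xi_1,\dots,\xi_n$ be adapted to a filtration, let $\mathbb E_i$ denote expectation given the past before step $i$, and let $x,v>0$.*

*(a) (Freedman 1975) If $\mathbb E_i\xi_i=0$ and $|\xi_i|\le b$, then*
$$\Pr\Big(\big|\textstyle\sum_i\xi_i\big|>2\sqrt{vx}+2bx\ \text{ and }\ \sum_i\mathbb E_i\xi_i^2\le v\Big)\le2e^{-x}.$$

*(b) (Azuma–Hoeffding) Under the same conditions, $\Pr(\max_l\sum_{i\le l}\xi_i>x)\le\exp(-x^2/(2nb^2))$.*

*(c) If $0\le\xi_i\le b$, then each of the following holds with probability at least $1-e^{-x}$:*
$$\textstyle\sum_i\mathbb E_i\xi_i\le2\sum_i\xi_i+2bx,\qquad \sum_i\xi_i\le2\sum_i\mathbb E_i\xi_i+bx.$$

Part (c) follows from $\mathbb E_i\exp(\pm\xi_i/b)\le\exp\{(e^{\pm1}-1)\mathbb E_i\xi_i/b\}$ and Markov's inequality.

The lower bounds use the density $\cos^2(\pi x/2)$ on $[-1,1]$, familiar from Bickel (1981). We call it the *cosine density*.

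**Lemma EC.2.** *Let $\xi_1,\xi_2,\dots$ be independent with the cosine density. Under $\mathbb P$ we observe an independent seed and the $\xi_i$. Under $\mathbb P'$ we observe the seed and $\xi_i+a_i$, where $a_i$ is a function of the seed and the earlier observations.*

*(a) If $\sum_ia_i^2\le a^2$ always, then $\mathrm{TV}(\mathbb P,\mathbb P')\le\pi a/2$.*

*(b) If there are $N$ observations and $|a_i|\le a\le1/2$ always, then $1-\mathrm{TV}(\mathbb P,\mathbb P')\ge\frac12\exp(-\pi^2a^2N/2)$.*

*Proof.* Let $g$ be the square root of the density. Then
$$\|g(\cdot-a)-g\|_2^2\le a^2\|g'\|_2^2=\pi^2a^2/4,$$
so a shift by $a$ has Hellinger affinity at least $1-\pi^2a^2/8$.

Integrate out the observations from last to first. In case (a), induction on the remaining budget for $\sum_i a_i^2$ shows that the total affinity $\mathcal A$ is at least $1-\pi^2a^2/8$. In case (b), $\mathcal A\ge(1-\pi^2a^2/8)^N\ge\exp(-\pi^2a^2N/4)$.

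Now use Le Cam's inequalities $\mathrm{TV}\le\sqrt{2(1-\mathcal A)}$ and $1-\mathrm{TV}\ge\mathcal A^2/2$ (Tsybakov 2009, Section 2.4). For infinitely many observations, the total variation distance is the limit of its finite-dimensional versions. ∎

## EC.2. Proofs from Section 3

### EC.2.1. Proof of Lemma 1

Let $u_t=(Y_t(\mathbf 1)+Y_t(\mathbf 0))/2$ on the slot, and $u_t=0$ elsewhere. Write $\ell=2^k$. Every measured period is preceded by $\ell$ periods with the same assignment (or by all earlier periods, at the start of the horizon). Its outcome is therefore within $\gamma(\ell)$ of $u_t\pm\tau_t/2$.

It follows that $Z=\Theta_k+N_k+E_k$ with $|E_k|\le2\gamma(\ell)$, where $\Theta_k$ is the average of $\tau_t$ over the measured periods and
$$N_k=\frac{4\ell}{L}\sum_{\text{cells }Q}\epsilon_Qz_Q .$$
Here the $\epsilon_Q$ are independent signs, and $z_Q$ is the mean of $u$ on quarter $\phi$ of $Q$ minus its mean on quarter $\phi+2$.

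Each period is measured with probability $1/2$, so $\mathbb E\Theta_k=x$. Since $|z_Q|\le2$, Hoeffding's inequality given $\phi$ yields $\Pr(|N_k|>y\delta_k)\le2\exp(-y^2/32)$. This proves parts 1–3.

For part 4, let $Q'$ and $Q''$ be the halves of $Q$, and write $d_Q=d_Q(u)$. Then $z_Q=2d_Q\pm(d_{Q'}-d_{Q''})$, with the sign determined by $\phi$. Hence
$$\mathbb Ez_Q^2\le4d_Q^2+2d_{Q'}^2+2d_{Q''}^2=\big(|Q|d_Q^2+|Q'|d_{Q'}^2+|Q''|d_{Q''}^2\big)/\ell,$$
and so
$$\frac{\mathbb EN_k^2}{\delta_k^2}\le\frac{16}{L}\sum_{|Q|\in\{2\ell,4\ell\}}|Q|d_Q^2 .$$
When we sum over $k$, each dyadic interval appears at most twice. Since $\sum_t u_t^2\le L$, inequality (2) gives the bound $32$. ∎

### EC.2.2. Extra Notations and Preliminary Results

We have $L<8M$, $J\le2\Lambda$, and $n\ge T/(24L)\ge C_0\Lambda^9/192$. Also $D\le C\Lambda^4$. Taking $C_0$ large therefore ensures
$$n\ge2D^2\Lambda,\qquad \frac{2JR}{A\sqrt{rn}}\le\frac{(4J)^{-1/2}}{8(2r+1)} . \tag{3}$$

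A live scale has $h(U_k)<4J$, and every $q_k$ is at least $1/(2J)$. Three facts follow.

- The increments of $S_k$ and $V_k$ are at most $D$ in absolute value, and $0\le8\theta_k\sum_{l\ge k}a_l\le D$.
- We always have $V_k\le Kn+D\le(K+1)n$.
- By (3), an increment $\Delta$ of $U_k$ from the value $u$ satisfies
$$|\Delta|\le\frac{1-u^2}{8(2r+1)} . \tag{4}$$

In particular $|U_k|<1$ at all times, so the algorithm is well defined.

Until Step 5 of Section EC.2.4, we condition on the selected slots. Write $\kappa_i$, $q_{i,k}$, $h_{i,k}$, and $\theta_{i,k}$ for the values used in epoch $i$, and $U_k(i)$ and $V_k(i)$ for the values at its end.

Let $X_{i,k}$ and $\tilde X_{i,k}$ be the values of $X$ and $\tilde X$ that epoch $i$ would produce if $k_i=k$. Because of the buffers, their laws do not depend on earlier epochs. Thus
$$v_{i,k}=\mathbb E\tilde X_{i,k}^2,\qquad b_{i,k}=\Pr(|X_{i,k}|>R)$$
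are deterministic. Put $G_{i,k}=\sum_{l\ge k}h_{i,l}v_{i,l}$.

The next lemma bounds the variance incurred at scale $k$ using only the demands of scales $l\ge k$.

**Lemma EC.3 (Allocation with Priority).** *With probability at least $1-e^{-r}$, for all $k\in[J]$ and $i'\le n$,*
$$V_k(i')\le5n+16\sum_{i\le i'}G_{i,k}^2 .$$

*Proof.* Consider one epoch. For $0<a<1$ we have $\sum_k\lambda_kF_k^{-a}\le\int_0^1x^{-a}dx=1/(1-a)$. Hence $q_k\ge\lambda_kF_k^{-3/4}/8$ and $\sum_k\lambda_k\theta_k^2\le2$. Since $\theta_k$ is non-increasing in $k$,
$$\frac{\lambda_k}{q_k}\le\min\{8F_k^{3/4},\,2JF_k\}\le8F_k\theta_k\le8\sum_{l\le k}\lambda_l\theta_l .$$
Multiply by $a_k$ and sum over $k$. This shows that the $\lambda$-average of the increments of the $S_k$ is at most $2$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we see that $\sum_k\exp(S_k/D^2)$ grows by a factor of at most $1+3/D^2$ in each epoch. Consequently $S_k\le3n+D^2\log J\le4n$ at all times.

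The conditional mean of $\sum_{l\ge k}a_l$ in epoch $i$ is $G_{i,k}$. By Lemma EC.1(b) and (3), all partial sums of $8\theta_{i,k}(\sum_{l\ge k}a_l-G_{i,k})$ are at most $n$, except with probability $e^{-\Lambda}$. The union of these exceptional events over $k$ has probability at most $e^{-r}$. Outside it, the definition of $S_k$ gives
$$V_k(i')\le5n+\sum_{i\le i'}\big(8\theta_{i,k}G_{i,k}-\theta_{i,k}^2\big)\le5n+16\sum_{i\le i'}G_{i,k}^2.\qquad∎$$

### EC.2.3. Proof of Proposition 1

We may assume $j<J$.

**Step 1: audits above scale $j$.** Fix $k>j$, and apply Lemma 1 to $Z^+$ and $Z^-$:
$$X_{i,k}=\frac{\Theta^+-\Theta^-+E^+-E^-}{\delta_k}+\frac{N^+}{\delta_k}-\frac{N^-}{\delta_k}.$$
The first term is at most $(s+4\gamma(2^j))/\delta_k\le5\delta_j/\delta_k$ in absolute value. Parts 3 and 4 of Lemma 1, together with $\delta_k^2=2\delta_{k-1}^2$, give
$$b_{i,k}\le4e^{-4\Lambda},\qquad \sum_{k>j}v_{i,k}\le3(25+32+16)=219. \tag{5}$$

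Both measurements use a uniformly random selected slot of the epoch, so $\mathbb E\Theta^+=\mathbb E\Theta^-$. Hence $|\mathbb EX_{i,k}|\le4\gamma(2^j)/\delta_k$. Since $|X_{i,k}|\le4\sqrt L$, truncation changes the mean by at most $16\sqrt Le^{-4\Lambda}\le(Ln)^{-1/2}$. Therefore
$$|\mathbb E\tilde X_{i,k}|\le5(\delta_j/\delta_k)\sqrt{r/n}. \tag{6}$$

**Step 2: moments of $h(U_k)$.** Let $H_k=4\min\{J,2^{k-j}\}$. Let $\nu$ be the first epoch at whose end some $k>j$ has raised an alarm or has $h(U_k)\ge H_k$. Set $\nu=n$ if there is no such epoch. We claim that for all $k>j$ and all $i$,
$$\mathbb E\,h\big(U_k(i\wedge\nu)\big)^{2r}\le e^r. \tag{7}$$

Let $f=h^{2r}$. Differentiation gives $f'(u)=8ruf(u)/(1-u^2)$ and $f''\le96r^2hf$. Consider a step from $u$ to $u+\Delta$. By (4), along this step $1-u^2$ stays above $1-1/(4(2r+1))$ times its initial value. By Bernoulli's inequality, $hf=(1-u^2)^{-(4r+2)}$ then at most doubles.

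Put $y=8ru\Delta/(1-u^2)$, so that $|y|\le1/2$. Taylor's theorem gives
$$f(u+\Delta)\le f(u)\big(1+y+96r^2h(u)\Delta^2\big)\le f(u)(1+y)\exp\big(192r^2h(u)\Delta^2\big).$$
The terms $h(u)\Delta^2$ sum to $V_k/(A^2rn)\le(K+1)/(A^2r)$. The exponential factors therefore multiply to at most $e^{r/5}$.

In each epoch up to $\nu$ we have $1/(1-u^2)<\sqrt{H_k}\le2\delta_k/\delta_j$. By (6), the conditional mean of $y$ is then at most $80r/(An)$. So the product of the nonnegative factors $1+y$ has expectation at most $e^{80r/A}$. This proves (7).

**Step 3: no alarm occurs.** We exclude four events, each of probability at most $e^{-r}$.

1. Some audit with $k_i>j$ has $|X|>R$. By (5), this has probability at most $4ne^{-4\Lambda}\le e^{-r}$.

2. Some $k>j$ has $h(U_k(\nu))\ge H_k$. By (7) and Markov's inequality, this has probability at most
$$e^r16^{-r}\sum_{k>j}\max\{1/J,2^{j-k}\}\le2(e/16)^r\le e^{-r}.$$

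3. The variables $G_i=\sum_{k>j}h(U_k((i-1)\wedge\nu))\,v_{i,k}$ have $n^{-1}\sum_iG_i^2>8\cdot219^2$. Since the $v_{i,k}$ are deterministic, Jensen's inequality with (5) and (7) gives $\mathbb EG_i^{2r}\le219^{2r}e^r$. A second use of Jensen's inequality gives the same bound for $\mathbb E(n^{-1}\sum_iG_i^2)^r$. The event thus has probability at most $(e/8)^r\le e^{-r}$.

4. The conclusion of Lemma EC.3 fails.

Suppose that none of these occurs. For $k>j$ and $i\le\nu$ we have $G_{i,k}\le G_i$, so
$$V_k(\nu)\le(5+128\cdot219^2)\,n<Kn.$$
None of the conditions defining $\nu$ is met at epoch $\nu$. Hence $\nu=n$ and no scale above $j$ raises an alarm, which means $\hat\kappa\le j$. ∎

### EC.2.4. Proof of Proposition 2

Write $\gamma=\gamma(2^j)$, $j'=\min\{j+1,J\}$, and $\rho=s+2\gamma+4R\delta_j$. Let $\psi(z)$ be $z-\tau$ clipped to $[-\rho,\rho]$.

Let $Z_{i,k}$ denote a measurement at scale $k$ of a uniformly random selected slot of epoch $i$. Let $\mu_{i,k}$ and $\sigma_{i,k}^2$ be the mean and variance of $\psi(Z_{i,k})$. Put
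$$\beta_{i,k}=2e^{-4\Lambda}+\sum_{l=k}^{j'}b_{i,l}.$$
Scale $k$ is live in an initial run of epochs $1,\dots,n_k$. The numbers $n_k$ are non-decreasing in $k$, and the event $\{i\le n_k\}$ is known before epoch $i$.

**Step 1: what one audit controls.** We claim that
$$\Pr(|Z_{i,k}-\tau|>\rho)\le\beta_{i,k+1}\qquad(0\le k\le j'). \tag{8}$$
For $k\in\{j,j'\}$, Lemma 1 gives $|Z_{i,k}-\tau|\le s+2\gamma+0.4R\delta_k$ except with probability $2e^{-4\Lambda}$. For smaller scales, descend from $j$ using
$$\Pr(|Z_{i,k-1}-\tau|>x+R\delta_k)\le\Pr(|Z_{i,k}-\tau|>x)+b_{i,k}$$
and $\sum_{k\le j}\delta_k\le3.5\,\delta_j$. This proves (8).

Now fix $1\le k\le j'$ and consider an audit at scale $k$. By (8), $\psi(Z^+)-\psi(Z^-)=\delta_k\tilde X_{i,k}$ except on an event of probability at most $\beta_{i,k+1}+\beta_{i,k}+b_{i,k}=2\beta_{i,k}$. The two sides are bounded by $2\rho$ and $\rho$ respectively. Hence
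$$|\mu_{i,k}-\mu_{i,k-1}-\delta_k\mathbb E\tilde X_{i,k}|\le6\rho\beta_{i,k}. \tag{9}$$

The two measurements are independent given their slots, and the slots are drawn without replacement from three. The covariance of $\psi(Z^+)$ and $\psi(Z^-)$ is therefore at most $\sigma_{i,k}\sigma_{i,k-1}/2$ in absolute value. It follows that
$$\tfrac34\sigma_{i,k-1}^2\le\mathbb E\big(\psi(Z^+)-\psi(Z^-)\big)^2\le\delta_k^2v_{i,k}+8\rho^2\beta_{i,k}. \tag{10}$$

**Step 2: what a live scale certifies.** While scale $k$ is live, at most one of its audits has $|X|>R$. Such an audit occurs in epoch $i$ with conditional probability $q_{i,k}b_{i,k}\ge b_{i,k}/(2J)$. Also, while $k$ is live, the increments of $V_k$ have conditional means at least $v_{i,k}/q_{i,k}$, and they sum to at most $(K+1)n$.

Apply Lemma EC.1(c) with $x=\Lambda$ to both sequences, and take a union bound over $k$. Except with probability $2e^{-r}$, for all $k$,
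$$\sum_{i\le n_k}b_{i,k}\le16\Lambda^2,\qquad \sum_{i\le n_k}\beta_{i,k}\le33\Lambda^3,\qquad \sum_{i\le n_k}\frac{v_{i,k}}{q_{i,k}}\le Cn. \tag{11}$$
The middle bound follows from the first, because $n_k\le n_l$ for $l\ge k$. When (11) holds, (10) gives
$$\sum_{i\le n_k}\sigma_{i,k-1}^2\le C(n\delta_k^2+\rho^2\Lambda^3)\qquad(1\le k\le j'). \tag{12}$$
The failure probabilities below refer to failures that occur together with (11).

**Step 3: bias of the working measurements.** For $1\le k\le j$, consider the martingale
$$\sum_{i\le n_k}\big(\mathbb 1\{k_i=k\}\tilde X_{i,k}/q_{i,k}-\mathbb E\tilde X_{i,k}\big).$$
Its increments are at most $4JR$ in absolute value, and its conditional variances sum to at most $Cn$ by (11). The first terms sum to $A\sqrt{rn}\,U_k(n)$, and $|U_k(n)|<1$. Apply Lemma EC.1(a) with $x=r+j-k+1$. Except with total probability $2e^{-r}$,
$$\Big|\sum_{i\le n_k}\mathbb E\tilde X_{i,k}\Big|\le C\sqrt{n(r+j-k+1)}\qquad\text{for all }1\le k\le j.$$
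On $\{\hat\kappa\le j\}$, we telescope over scales and use (9) and (11):
$$\Big|\sum_{i=1}^n(\mu_{i,j}-\mu_{i,\kappa_i})\Big|=\Big|\sum_{k=1}^j\sum_{i\le n_k}(\mu_{i,k}-\mu_{i,k-1})\Big|\le C\big(\delta_j\sqrt{rn}+\rho\Lambda^4\big). \tag{13}$$
The last inequality uses $\delta_k=2^{-(j-k)/2}\delta_j$.

**Step 4: noise and trimming.** Consider the martingale $\sum_i\mathbb 1\{\kappa_i\le j\}(\psi(P_i)-\mu_{i,\kappa_i})$. Its increments are at most $2\rho$ in absolute value.

An epoch with $\kappa_i=k-1$ and $k\le j'$ has $i\le n_k$, so (12) covers its conditional variance. The only other case is $\kappa_i=j=J$, where $\sigma_{i,J}^2\le4=16\delta_J^2$. The conditional variances thus sum to at most $C(n\delta_j^2+\rho^2\Lambda^4)$. By Lemma EC.1(a), except with probability $2e^{-r}$, the martingale is at most $C(\delta_j\sqrt{rn}+\rho\Lambda^4)$ in absolute value.

By (8), the conditional probabilities of the events $\{\kappa_i\le j,\ |P_i-\tau|>\rho\}$ sum to at most
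$$2ne^{-4\Lambda}+\sum_l\sum_{i\le n_l}b_{i,l}\le33\Lambda^3.$$
By Lemma EC.1(c), except with probability $e^{-r}$, at most $67\Lambda^3$ of these events occur. On $\{\hat\kappa\le j\}$, trimming then removes every $P_i$ with $|P_i-\tau|>\rho$. By (3), at least $n/2$ values remain, so
$$|\hat\tau-\tau|\le\frac2n\Big|\sum_i\psi(P_i)\Big|+\frac{C\rho\Lambda^3}{n}.$$

Let $x_g$ be the average of $\tau_t$ over the selected slot of group $g$, and let $\bar x$ be the mean of $x_1,\dots,x_{3n}$. By Lemma 1, a measurement $Z$ of that slot at scale $j$ satisfies
$$|\mathbb E\psi(Z)-(x_g-\tau)|\le2\gamma+8e^{-4\Lambda}\le2\gamma+\delta_j/\sqrt n. \tag{14}$$
Combining these bounds with (13), we obtain on $\{\hat\kappa\le j\}$
$$|\hat\tau-\tau|\le2|\bar x-\tau|+C\big(\delta_j\sqrt{r/n}+\gamma+\rho\Lambda^4/n\big). \tag{15}$$

**Step 5: the selection of slots.** Let $\Omega_i$ be the variance of a uniform draw from the three values $x_g$ in epoch $i$. The law of total variance and (14) give $\sqrt{\Omega_i}\le\sigma_{i,j}+2\gamma+\delta_j/\sqrt n$.

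If $j<J$ and $\hat\kappa\le j$, then $n_{j+1}=n$, so (12) bounds $\sum_i\sigma_{i,j}^2$. If $j=J$, we use $\sigma_{i,J}^2\le16\delta_J^2$. In both cases, on $\{\hat\kappa\le j\}$,
$$\sum_i\Omega_i\le C(n\delta_j^2+n\gamma^2+\rho^2\Lambda^3). \tag{16}$$

We now remove the conditioning on the selected slots. Each group $g$ has a neighbor $g'$ in the same epoch. With probability $1/2$ the side of $g'$ points away from $g$. Given this event, $x_{g'}$ is independent of $x_g$, and the law of $x_g$ is unchanged. Hence $\mathbb E(x_g-x_{g'})^2\ge\mathrm{Var}(x_g)/2$. Since $\Omega_i$ is one ninth of the sum of the three squared differences in epoch $i$,
$$\sum_g\mathrm{Var}(x_g)\le54\sum_i\mathbb E\Omega_i .$$

The variables $\Omega_i\in[0,s^2]$ with indices of the same parity are independent. By Lemma EC.1(c), except with probability $2e^{-r}$, we have $\sum_i\mathbb E\Omega_i\le2\sum_i\Omega_i+4s^2r$.

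The $x_g$ with indices of the same parity are also independent. By Lemma EC.1(a), except with probability $4e^{-r}$,
$$\Big|\sum_g(x_g-\mathbb Ex_g)\Big|\le C\Big(\sqrt{r\textstyle\sum_g\mathrm{Var}(x_g)}+sr\Big).$$
Finally, $\mathbb E\bar x$ is the average of $\tau_t$ over the first $12Ln$ periods, which is within $s/n$ of $\tau$. Together with (16), these bounds give
$$|\bar x-\tau|\le C\big(\delta_j\sqrt{r/n}+\gamma+\rho\Lambda^2/n\big).$$

Insert this in (15). Since $n\ge\Lambda^9$, we have $\rho\Lambda^4/n\le s\Lambda^4/n+C\gamma+C\delta_j/\sqrt n$. Also $\delta_j^2/n\le24\cdot2^j/T$ and $1/n\le192M/T$. This gives the stated error bound. The failure probabilities add up to $(2+2+2+1+2+4)e^{-r}=13e^{-r}$. ∎

## EC.3. Proofs from Section 4

### EC.3.1. Proof of Theorem 1

Fix a $p$ that attains the minimum. Let $j$ be the smallest index in $\{0,\dots,J\}$ with
$$2^j\ge p,\qquad \delta_j\ge s,\qquad \delta_j\sqrt{r/n}\ge\gamma(p).$$
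Since $\gamma(2^j)\le\gamma(p)$, Proposition 1 gives $\Pr(\hat\kappa>j)\le4e^{-r}$. If there is no such index, take $j=J$. Then $\hat\kappa\le j$ always, and $\gamma(2^j)=0$.

In both cases, the choice of $j$ gives
$$\delta_j\le\sqrt2\,\max\Big\{\sqrt{(p+1)/L},\ s,\ \gamma(p)\sqrt{n/r}\Big\}.$$
Now apply Proposition 2. Use $\sqrt{2^jr/T}\le\delta_j\sqrt{r/n}$, and note that $M\Lambda^4/T\le\sqrt{M/T}$ by (1). The claimed bound fails with probability at most $17e^{-r}\le\alpha$. The second statement follows by taking $p=m$ in the bound. ∎

### EC.3.2. Proof of Theorem 2

Under the sharp null, the observed outcome sequence is fixed, so $\Xi$ and $\Xi^*$ have the same law. The test therefore has level $\alpha$.

Now let the table be arbitrary. Any observed sequence, viewed as a table that does not depend on $w$, has $\tau=s=0$ and $\gamma\equiv0$. Propositions 1 and 2 with $j=0$ show that $\Xi^*>C_1\sqrt{r/T}$ has probability at most $17e^{-r}\le\alpha$. So the test rejects whenever $\Xi>C_1\sqrt{r/T}$.

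Let $j\ge0$ be the smallest index with $2^j\ge m$. Then $\gamma(2^j)=0$ and $2^j\le2(m+1)$. Since $s\le4$ and $T\ge M^2\Lambda^8$, we also have $sM\Lambda^4/T\le4/\sqrt T$.

If the test does not reject, then $\hat\kappa=0\le j$ and $|\hat\tau|\le C_1\sqrt{r/T}$. When $|\tau|\ge7C_1\sqrt{(m+1)r/T}$, this implies the event in Proposition 2, which has probability at most $\alpha$. ∎

## EC.4. Proofs from Section 5

Below, every $\xi$ is an independent draw from the cosine density. Each draw defines a fixed table, so a guarantee that holds for every table also holds on average over the draws. An estimator with error below $\Delta/2$ gives a test between $\tau=0$ and $\tau=\Delta$. In Theorem 3 and Proposition 3 it therefore suffices to treat tests.

### EC.4.1. Proof of Theorem 3

Extend each path $w$ by zeros beyond $T$. For $k\in[J_0]$ put $\ell=2^{k-1}$, and partition the positive integers into consecutive blocks of length $\ell$. Let $\bar w_t$ be the average of $w$ over the block containing $t$. Averages of $w$ over longer and longer dyadic intervals tend to zero, so telescoping gives
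$$\bar w_t=\sum_{|Q|\ge2^k}d_Q(w)\chi_Q(t).$$

Let $c_Q=\frac1{13}(2^k/|Q|)^{1/4}$. For $0\le\Delta\le1/2$, define a random table by
$$Y_t(w)=\xi_0/2+\Delta w_1\qquad(1\le t\le\ell),$$
$$Y_{t+\ell}(w)=\sum_{|Q|\ge2^k}c_Q\xi_Q\chi_Q(t)+\Delta\bar w_t\qquad(1\le t\le T-\ell).$$
The $c_Q$ with $t\in Q$ sum to $1/(13(1-2^{-1/4}))<1/2$, so the table is bounded by one. The block containing $t$ lies within $\{t-\ell+1,\dots,t+\ell-1\}$. Hence the table has order at most $2^k-1\le M$, and $\tau_t\equiv\Delta$. For $\Delta=0$ it satisfies the sharp null.

The design is non-adaptive, so we may condition on $W=w$. The outcomes are then one fixed function of the variables $\xi_0+2\Delta w_1$ and $\xi_Q+\Delta d_Q(w)/c_Q$. By Lemma EC.2(a), the conditional laws under $0$ and $\Delta$ are within $\frac\pi2\Delta\sqrt{\mathcal I_k(w)}$ in total variation, where
$$\mathcal I_k(w)=4+169\sum_{|Q|\ge2^k}\big(|Q|/2^k\big)^{1/2}d_Q(w)^2 .$$

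By (2), every path satisfies
$$\sum_{k=1}^{J_0}2^k\,\mathcal I_k(w)\le8(M+1)+169\sum_Q|Q|\,d_Q(w)^2\sum_{k:\,2^k\le|Q|}\big(2^k/|Q|\big)^{1/2}\le586\,T.$$
So some $k$ has $\mathbb E\,\mathcal I_k(W)\le586\,T/(2^kJ_0)$.

Take $m=2^k-1$, and take $\Delta$ as in the theorem. By Jensen's inequality, the two laws of the data are within $\frac\pi2\sqrt{586}/80<1/2$ in total variation. A test with level $1/4$ and power $3/4$ would require a distance of at least $1/2$. ∎

### EC.4.2. Proof of Proposition 3

Split the horizon into $N\le2T/(m+1)$ consecutive blocks of length at most $m+1$. For $t$ in block $b$, whose first period is $t_b$, set $Y_t(w)=\xi_b/2+\Delta w_{t_b}$. This table has order at most $m$ and $\tau_t\equiv\Delta$. Replacing $\Delta$ by $0$ gives the sharp null.

Block $b$ reveals $\xi_b+2\Delta W_{t_b}$, and $W_{t_b}$ is determined by the seed and the earlier blocks. By Lemma EC.2(b), the two error probabilities of any test sum to at least
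$$\tfrac12\exp\big(-4\pi^2\Delta^2T/(m+1)\big)>2\alpha.\qquad∎$$

### EC.4.3. Proof of Proposition 4

Split the horizon into blocks of length $\ell=\lfloor(M+1)/2\rfloor$, the last of which may be shorter. Let the $\zeta_b$ be independent fair signs. Put $I_1(w)=w_1$. For $b\ge2$, let $I_b(w)$ indicate that all of block $b-1$ is treated. For $t$ in block $b$, set
$$Y_t(w)=\xi_b/2-\tfrac12s_0\zeta_b(1-w_t)+\Delta I_b(w).$$
Then $\tau_t=\Delta+s_0\zeta_b/2$, so $s\le s_0$. Let $\mathbb P$ correspond to $\Delta=0$, which has order zero. Let $\mathbb P'$ correspond to $\Delta=3\varepsilon_M$, which has order at most $M$.

Let $N$ be the number of full-length blocks that are treated throughout, and let $x=\lfloor(30\pi\varepsilon_M)^{-2}\rfloor\ge1$.

**The design must use many long runs.** Fix $\zeta$. The data are a function of the seed and the variables $\xi_b+2\Delta I_b(W)$. Let $\mathbb P''$ be the law in which only the first $x$ nonzero shifts of $\mathbb P'$ are applied. Then $\mathbb P''$ agrees with $\mathbb P'$ on subsets of $\{N<x\}$. By Lemma EC.2(a), $\mathrm{TV}(\mathbb P,\mathbb P'')\le3\pi\varepsilon_M\sqrt x\le0.1$.

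Let $\mathcal E$ be the event that the estimate is within $\varepsilon_M$ of the value of $\tau$ under $\mathbb P$. The accuracy assumption gives $\mathbb P(\mathcal E)\ge0.9$ and $\mathbb P'(\mathcal E)\le0.1$. Hence $\mathbb P(\mathcal E\cap\{N<x\})\le0.2$, and so $\mathbb P(N\ge x)\ge0.7$.

**Long runs hide part of the estimand.** Now let $\zeta$ be random, and work under $\mathbb P$. Changing $\zeta_b$ on a fully treated block does not change the course of the experiment. Given the data and the other signs, the $N$ signs of those blocks are therefore still independent and fair. They contribute $s_0\ell/(2T)$ times their sum to $\tau$.

A sum of $N\ge1$ fair signs has atoms spaced two apart, each of mass at most $\min\{1/2,N^{-1/2}\}$. It thus falls in any given interval of length $\sqrt N/2$ with probability at most $1/2$.

If $\varepsilon_0\le s_0\ell\sqrt x/(8T)$, the error would exceed $\varepsilon_0$ with probability at least $0.35$, a contradiction. Hence
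$$\varepsilon_0>\frac{s_0\ell\sqrt x}{8T}\ge\frac{c\,s_0M}{\varepsilon_MT}.\qquad∎$$
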